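\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\RW}{\mathrm{RW}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\title{Externally Valid Policy Choice without the\\ Joint Distribution of Potential Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The worst-case welfare of a treatment policy over an order-one Wasserstein neighborhood depends on the joint distribution of potential outcomes, which experiments do not identify. We determine what this costs a policymaker who may randomize. With two treatments and a binary outcome it costs nothing: a single identified policy is maximin for every joint distribution consistent with the data. Moreover, an experiment of size $n$ with strict overlap suffices to match the best deterministic policy in any class of VC dimension $v$, evaluated under the true joint distribution, with regret $O(\sqrt{v/n})$. This rate is minimax, and no rule with deterministic output attains it in general. For other bounded outcomes, the worst-case cost is exactly a factor $\kappa$ in the size of the neighborhood, where $\kappa$ is the range of the outcome divided by the smallest gap between its values. With $K$ treatments and deterministic benchmarks, the worst-case factor is of order $\kappa\log K$.
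\end{abstract}

\section{Introduction}

Treatment policies are often estimated in one population and implemented in another. The literature following Manski (2004) mostly sets this difference aside, and its basic statistical question has then been answered. An experiment of size $n$ suffices to match the best policy in a class of VC dimension $v$ with regret of order $\sqrt{v/n}$, and this rate cannot be improved (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

Adjaho and Christensen (2022), henceforth AC, account for the difference by maximizing worst-case welfare over a Wasserstein neighborhood of the experimental population. Their criterion allows outcomes and characteristics to shift together, including beyond the support of the data. It also creates an identification problem. Nature can move precisely those individuals who gain or lose most from treatment, so the criterion depends on the distribution of individual treatment effects.

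More formally, let $P$ be the distribution of characteristics and potential outcomes $(X,Y_0,Y_1)$ in the experimental population. A policy $\pi$ treats an individual with characteristics $x$ with probability $\pi(x)$. Its welfare in a population $Q$ and its \emph{robust welfare} are
\[
 \W(\pi;Q)=\E_Q[Y_1\pi(X)+Y_0(1-\pi(X))],\qquad
 \RW_\eps(\pi;P)=\inf_{Q:\,d_W(P,Q)\le\eps}\W(\pi;Q).
\]
An experiment reveals the laws of $(X,Y_0)$ and $(X,Y_1)$, but not the \emph{coupling} of $Y_0$ and $Y_1$. AC study deterministic policies. They either bound robust welfare over couplings, or assume a coupling and impute individual effects. Their regret bounds contain the imputation error, and they need a VC condition on enlargements of the decision sets. They conjecture that the imputation error might be removed, restoring the usual rate (AC, Remark 4.6).

We ask whether the policymaker needs the coupling at all. Our benchmark is an oracle who knows $P$ completely. We look for the smallest factor $\lambda$ such that a policymaker who sees only experimental data, and faces shifts of size $\eps$, can do as well as the oracle does against shifts of size $\lambda\eps$.

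Section~\ref{sec:id} answers this question for two treatments and bounded outcomes. The worst-case factor is exactly $\kappa$, the range of the outcome divided by the smallest gap between its values. For binary outcomes $\kappa=1$. In that case the maximin value is point identified, and one policy attains it under every coupling. Thus the role of unobserved heterogeneity emphasized by AC disappears for binary outcomes once randomized policies are allowed. For every other outcome set it can persist.

Section~\ref{sec:est} contains our main result, Proposition~\ref{prop:main}. For binary outcomes, an experiment with known propensities bounded away from zero and one, and any class $\mc T$ of deterministic policies with VC dimension $v$, we construct a randomized policy $\hat\pi$ with
\begin{equation}\label{eq:headline}
 \sup_{\tau\in\mc T}\RW_\eps(\tau;P)-\E[\RW_\eps(\hat\pi;P)]\le C\sqrt{v/n}.
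\end{equation}
The constant depends only on overlap. The bound holds for every radius, metric and coupling, without smoothness assumptions, even though $\RW_\eps(\tau;P)$ is not identified. The rate is minimax. Randomization is essential: already for threshold policies, every rule with deterministic output can have regret bounded away from zero. For other bounded outcomes the same estimator attains the factor $\kappa$ at the same rate. For continuous outcomes $\kappa=\infty$, and we give a bound with a finite factor and an explicit remainder, which vanishes when individual effects are sufficiently dispersed.

Section~\ref{sec:K} considers $K$ treatments. Against deterministic benchmarks, the worst-case factor is of order $\kappa\log K$. All proofs are in Appendix~\ref{ax:proofs}.

\paragraph{Related Literature.}
The framework and the dual formula for deterministic policies are due to AC. Fan, Park, and Xu (2023) place Wasserstein neighborhoods around the two identified marginals and take the worst case over couplings. We instead compete with an oracle who knows the actual coupling. Si et al.\ (2020), Mo, Qi, and Liu (2021), Kido (2022), Luong et al.\ (2026), and Mandal (2026) study robust policy learning with divergence neighborhoods or with separate neighborhoods for outcomes and characteristics. The identification problem considered here is specific to transporting characteristics and potential outcomes jointly.

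Randomization is a familiar hedge against partial identification (Manski, 2007; Stoye, 2012). Here it can eliminate the dependence on the unidentified object. It is also well known that a Lipschitz constant bounds the loss from a Wasserstein shift (Mohajerin Esfahani and Kuhn, 2018). We show when restricting attention to Lipschitz policies loses nothing.

The closest statistical results concern adversarially robust classification. Montasser, Hanneke, and Srebro (2019) showed that VC classes are robustly learnable by leaving the class. Montasser (2026) and Hanneke and Shaeiri (2026) obtained optimal rates by aggregating minimizers of empirical robust risk. Those methods evaluate the robust loss of a classifier at each observation. In our problem that loss is unobserved and its mean is unidentified. Our construction adapts the halving argument of Littlestone (1988), applied to labelings of future points as in Ben-David, Kushilevitz, and Mansour (1997), and the compression argument of Littlestone and Warmuth (1986). Section~\ref{sec:K} uses the rounding scheme of Calinescu, Karloff, and Rabani (2005).

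\section{Wasserstein Neighborhoods and Randomized Policies}\label{sec:setup}

\subsection{Definitions}

Characteristics take values in a complete separable metric space $(\mc X,d)$, and $\E_P[d(X,x_0)]<\infty$ for some $x_0$. Treatments are labeled $0,\ldots,K-1$, with $K=2$ until Section~\ref{sec:K}. Potential outcomes lie in a closed set $\mc Y\subset[0,1]$ containing $0$ and $1$, which is a normalization for bounded outcomes. Let
\[
 \kappa=\frac{1}{\inf\{|y-y'|:y,y'\in\mc Y,\ y\ne y'\}}\in[1,\infty].
\]
Thus $\kappa=1$ for binary outcomes, $\kappa=m$ for $\mc Y=\{0,1/m,\ldots,1\}$, and $\kappa=\infty$ when $\mc Y$ is infinite.

Write $Z=(X,Y_0,\ldots,Y_{K-1})$. Following AC, $d_W$ is the order-one Wasserstein distance between distributions on $\mc X\times\mc Y^K$ induced by
\[
 d(z,z')=d(x,x')+\textstyle\sum_k|y_k-y_k'|.
\]
A \emph{policy} is a Borel map $\pi$ from $\mc X$ to distributions over treatments, with welfare $\W(\pi;Q)=\E_Q[\sum_k\pi_k(X)Y_k]$. When $K=2$ we identify $\pi$ with $\pi_1$. Nature knows $\pi$ when choosing $Q$, but does not see individual lottery draws. We reserve $\tau$ for deterministic policies.

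The data are $n$ independent copies of $(X,D,Y_D)$, where the treatment $D$ is independent of potential outcomes given $X$. The propensities are $p_k(x)=\Pr(D=k\mid X=x)$. A \emph{rule} maps the data to a policy $\hat\pi$. Two populations are \emph{observationally equivalent} if they have the same law of $(X,Y_k)$ for every $k$. For given propensities, such populations generate the same data. We write $\mu_k(x)=\E_P[Y_k\mid X=x]$ and, when $K=2$, $\Delta=Y_1-Y_0$ and $\delta=\mu_1-\mu_0$. The letter $C$ denotes universal constants that may change from line to line.

\subsection{Duality}

For bounded Borel $f$ and $\eps>0$, Theorem 1 of Gao and Kleywegt (2023) gives
\begin{equation}\label{eq:dual}
 \inf_{Q:\,d_W(P,Q)\le\eps}\E_Q[f(Z)]=\sup_{\eta\ge0}\ \E_P\Big[\inf_{z'}\{f(z')+\eta d(Z,z')\}\Big]-\eta\eps .
\end{equation}
We use two consequences. First, if $\pi$ is $\theta$-Lipschitz in total variation and $\theta\ge1$, then $z\mapsto\sum_k\pi_k(x)y_k$ is $\theta$-Lipschitz. Hence
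\begin{equation}\label{eq:lip}
 \RW_\eps(\pi;P)\ge\W(\pi;P)-\theta\eps .
\end{equation}
The right-hand side is identified.

Second, let $h_k(x;\tau)$ be the distance from $x$ to $\{\tau=k\}$, equal to $+\infty$ if that set is empty. For a deterministic policy, the inner infimum in \eqref{eq:dual} is $\min_k\{Y_k+\eta h_k\}$ when $\eta\ge1$ and $\eta\min_k\{Y_k+h_k\}$ when $\eta<1$. Therefore, as in Proposition B.4 of AC,
\begin{equation}\label{eq:det}
 \RW_\eps(\tau;P)=\max\Big\{0,\ \sup_{\eta\ge1}\E_P\big[\min_k\{Y_k+\eta h_k(X;\tau)\}\big]-\eta\eps\Big\}.
\end{equation}
The minimum over $k$ is what makes the coupling matter.

\section{Identification}\label{sec:id}

In this section we show that the cost of not knowing the coupling is a factor $\kappa$ in the radius. The oracle may use any policy, randomized or not.

\subsection{An Identified Policy}

Consider the problem
\begin{equation}\label{eq:L}
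 L_\eps=\max_{\theta,\rho}\ \E_P\big[\mu_1(X)\min\{\rho(X),\theta\}+\mu_0(X)\min\{1-\rho(X),\theta\}\big]-\theta\eps,
\end{equation}
where $\theta\ge0$ and $\rho:\mc X\to[0,1]$ is $\theta$-Lipschitz. It involves only $\mu_0$, $\mu_1$ and the law of $X$.

\begin{proposition}\label{prop:id}
Suppose that $K=2$ and $\kappa<\infty$. The maximum in \eqref{eq:L} is attained, and any maximizing policy $\pi^*$ satisfies
\[
 \RW_\eps(\pi^*;P)\ \ge\ L_\eps\ \ge\ \sup_\pi\RW_{\kappa\eps}(\pi;P).
\]
In particular, for binary outcomes, $\pi^*$ maximizes robust welfare over all policies in every population observationally equivalent to $P$, and the maximum equals $L_\eps$ in each of them.
\end{proposition}

For intuition, take binary outcomes and suppose that nature pays $\eta\ge1$ per unit of distance. Replace a given policy by the largest $\eta$-Lipschitz function below it. For an individual with $\Delta=1$, nature could already achieve this lower treatment probability, net of the cost of moving her. An individual with $\Delta=-1$ gains from the replacement, and one with $\Delta=0$ is indifferent. After the replacement no move is profitable, so the payoff is linear in $\Delta$ and only conditional means matter.

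\begin{remark}
For $\theta\ge1$, the objective in \eqref{eq:L} is ordinary welfare minus $\theta\eps$. The Lipschitz constraint is the individual fairness constraint of Dwork et al.\ (2012). When $X$ has finite support, \eqref{eq:L} is a linear program in $\theta$ and the values of $\rho$ on the support.
\end{remark}

\begin{example}\label{ex:three}
Let $\mc X=\mathbb R$, $\mc Y=\{0,1\}$, $\eps\le1/32$ and $r=16\eps$. A quarter of the population has $X=r$ and $(Y_0,Y_1)=(0,1)$. Another quarter has $X=-r$ and $(Y_0,Y_1)=(1,0)$. The rest have $X=0$, and $Y_0$ is a fair coin. For this last group, $Y_1=Y_0$ under $P$ and $Y_1=1-Y_0$ under $P'$.

The two populations are observationally equivalent. Under $P$, a threshold at $0$ is the best deterministic policy, with robust welfare $3/4-1/16$. Under $P'$, a threshold at $r/2$ is best, with robust welfare $3/4-1/8$ (see the proof of Proposition~\ref{prop:detfail}). The policy whose treatment probability rises linearly from $0$ at $-r$ to $1$ at $r$ guarantees $3/4-1/32$ under both. \hfill$\square$
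\end{example}

\subsection{The Factor Is Sharp}

\begin{proposition}\label{prop:sharp}
Suppose that $K=2$ and $1\le\lambda<\kappa$. There are $\xi,c>0$ such that the following holds for all sufficiently small $\eps$, provided that $\mc X$ contains two points at distance $\eps/\xi$. There are two observationally equivalent populations such that, at every sample size, every rule satisfies
\[
 \E[\RW_\eps(\hat\pi;P)]\le\sup_\pi\RW_{\lambda\eps}(\pi;P)-c
\]
in one of them. If $\mc X$ consists of these two points, the supremum may be restricted to a class of two deterministic policies.
\end{proposition}

Taking $\lambda=1$ shows that $\{0,1\}$ is the only outcome set for which the coupling can always be ignored. If $\mc Y$ is infinite, no finite factor works for all populations.

\section{Estimation}\label{sec:est}

We now turn to finite samples. As in AC, the benchmark is the best member of a class $\mc T$ of deterministic policies. Section~\ref{sec:guarantee} states the guarantee, Section~\ref{sec:construction} describes the estimator, and Section~\ref{sec:lower} gives lower bounds.

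\subsection{Regret Guarantee}\label{sec:guarantee}

The estimator uses the data only through $X_i$ and a score $\Gamma_i$, which is a fixed function of observation $i$. Suppose that $|\Gamma|\le B$ with $B\ge1$, and let $b=\E\,|\E[\Gamma\mid X]-\delta(X)|$. If the propensities are known and at least $p$, then
\[
 \Gamma=\frac{DY_D}{p_1(X)}-\frac{(1-D)Y_D}{p_0(X)}
\]
has $B=1/p$ and $b=0$. With observational data, one may use doubly robust scores fitted on an independent sample, with fitted propensities bounded away from zero. Then $b$ is of the order of the product of the $L^2$ errors of the propensity and outcome regressions.

To cover continuous outcomes, let $\tilde\Delta=\Delta\cdot\mathrm{sign}\,\delta(X)$ be the individual effect measured in the direction of the conditional average effect. For $w\in(0,1]$, define
\[
 \omega_P(w)=\E_P\Big[\big(\E_P[\tilde\Delta\,\I[\tilde\Delta<w]\mid X]\big)_+\Big].
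\]
Clearly $\omega_P(w)\le w$. Also $\omega_P(1/\kappa)=0$ when $\kappa<\infty$, because $\tilde\Delta<1/\kappa$ implies $\tilde\Delta\le0$.

\begin{proposition}\label{prop:main}
Suppose that $K=2$ and that $\mc T$ has VC dimension at most $v$, where $v\ge1$. For each $\eps>0$ there is a rule $\hat\pi$ such that, for every $P$ and every $w\in(0,1]$,
\[
 \E[\RW_\eps(\hat\pi;P)]\ \ge\ \sup_{\tau\in\mc T}\RW_{\eps/w}(\tau;P)-\omega_P(w)-b-CB\sqrt{v/n}.
\]
In particular, if $\kappa<\infty$ and the propensities are known and at least $p$, then
\[
 \E[\RW_\eps(\hat\pi;P)]\ \ge\ \sup_{\tau\in\mc T}\RW_{\kappa\eps}(\tau;P)-\frac Cp\sqrt{v/n}.
\]
\end{proposition}

\begin{remark}
For binary outcomes this is \eqref{eq:headline}. It delivers the rate conjectured by AC, with randomized output, and it does so without assuming a coupling or imputing effects. The complexity condition is on $\mc T$ itself, and $\mc X$ need not be bounded or finite dimensional. We do not settle the conjecture for continuous outcomes.
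\end{remark}

\begin{remark}
The rule does not depend on $w$, so it attains the best trade-off between the factor $1/w$ and the remainder. The remainder is zero whenever $\E_P[\tilde\Delta\,\I[\tilde\Delta\ge w]\mid X]\ge|\delta(X)|$, that is, whenever effects of size at least $w$ account for the conditional average effect. For example, suppose that $\Delta$ given $X$ is uniform on $[\delta(X)-\sigma,\delta(X)+\sigma]$ and $|\delta(X)|\le\sigma/2$. Then $\omega_P(\sigma/2)=0$. Unobserved heterogeneity therefore helps the policymaker to keep up with the oracle.
\end{remark}

\subsection{Construction}\label{sec:construction}

For $\theta\ge1$, define the \emph{ramps} $u_k(x;\tau)=\min\{1,\theta h_k(x;\tau)\}$. Suppose that a $\theta$-Lipschitz policy $f$ satisfies
\begin{equation}\label{eq:sandwich}
 f\ge u_0\ \text{ on }\{\tau=1\},\qquad 1-f\ge u_1\ \text{ on }\{\tau=0\}.
\end{equation}
For binary outcomes, Lemma~\ref{lem:sandwich} shows that the ordinary welfare of $f$ is at least the expectation in \eqref{eq:det} at $\eta=\theta$, under every coupling. By \eqref{eq:lip}, it then suffices to maximize penalized ordinary welfare over such policies.

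\begin{remark}
The ramp $u_0$ itself satisfies \eqref{eq:sandwich}. A simple estimator therefore maximizes
\[
 \frac1n\sum_{i=1}^n\Gamma_i\min\{1,\theta h_0(X_i;\tau)\}-\theta\eps
\]
over $\tau\in\mc T$ and $\theta\ge1$, and implements the resulting ramp. Suppose that the ramps form a VC subgraph class of dimension $v^*$, as they do under the condition used by AC (see the proof of their Lemma A.2). Then \eqref{eq:lip}, Lemma~\ref{lem:sandwich} and the usual maximal inequality give Proposition~\ref{prop:main} for this estimator, with $v^*$ in place of $v$. This is the version we would suggest for linear scores, thresholds and trees.
\end{remark}

In general, the VC dimension of $\mc T$ does not control the ramps. Policies that agree on the sample can have entirely different frontiers between the sample points. The general estimator therefore uses three subsamples. The first produces a small set of Lipschitz functions that can stand in for the ramps of any $\tau\in\mc T$. The second turns these into candidate policies that depend stably on $\tau$ and $\theta$, which removes all logarithmic factors. The third selects a candidate by penalized welfare maximization. We make no claim that this estimator is computationally efficient.

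\subsection{Lower Bounds}\label{sec:lower}

The next two results show that, for binary outcomes, randomization is necessary and the rate is optimal. Regret refers to the left-hand side of \eqref{eq:headline}.

\begin{proposition}\label{prop:detfail}
In Example~\ref{ex:three}, let $\mc T$ be the class of policies $\I[x\ge t]$. At every sample size, every rule whose output is a deterministic policy, in $\mc T$ or not, has regret at least $1/96$ under $P$ or $P'$.
\end{proposition}

\begin{proposition}\label{prop:rate}
Let $\mc Y=\{0,1\}$, $\eps\le1/2$, $n\ge v$ and $p_1\equiv1/2$. There are a space $\mc X\subset\mathbb R$ and a class $\mc T$ of VC dimension $v$ such that every rule has regret at least $\sqrt{v/n}/32$ for some $P$.
\end{proposition}

\section{Many Treatments}\label{sec:K}

With $K$ treatments, nature can exploit any subset of treatments that works for an individual. Let $H_K=\sum_{j=1}^K1/j\le1+\log K$. Let $\Pi(n)$ be the largest number of distinct assignments that $\mc T$ induces on $n$ points.

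\begin{proposition}\label{prop:K}
Suppose that $K\ge2$ and $\kappa<\infty$.
\begin{enumerate}
\item Suppose that the propensities are known and at least $p$. For every class $\mc T$ of deterministic policies and every $\eps>0$, there is a rule such that, for every $P$,
\[
 \E[\RW_\eps(\hat\pi;P)]\ge\sup_{\tau\in\mc T}\RW_{2H_K\kappa\eps}(\tau;P)-\frac Cp\sqrt{\frac{\log(2\Pi(n))\log(nK)}{n}}.
\]
\item Let $1\le\lambda<\kappa\max\{1,(\log K)/640\}$. There is $c>0$ such that the following holds for all sufficiently small $\eps$. There are a finite space $\mc X$, a class $\mc T$ of two deterministic policies, and a set of observationally equivalent populations such that, at every sample size, every rule satisfies
\[
 \E[\RW_\eps(\hat\pi;P)]\le\max_{\tau\in\mc T}\RW_{\lambda\eps}(\tau;P)-c
\]
in one of them.
\end{enumerate}
\end{proposition}

For classes with polynomially growing $\Pi$, the worst-case factor is therefore of order $\kappa\log K$. In particular, even binary outcomes do not make the coupling irrelevant when there are sufficiently many treatments.

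\section{Conclusion}

Choosing an externally valid policy can be much easier than evaluating a given one. With two treatments and a binary outcome, the robust welfare of a deterministic policy is generally unidentified. Yet the maximin randomized policy is identified, and any VC class can be matched at the rate available without distribution shift. For other bounded outcomes, the worst-case cost of not knowing the coupling is governed by the resolution of the outcome and the number of treatments. Our results rely on order-one neighborhoods and on the policymaker's ability to assign treatment by lottery.

\appendix
\section{Proofs}\label{ax:proofs}

\subsection{Proofs for Section~\ref{sec:id}}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
The objective in \eqref{eq:L} is zero at $\theta=0$ and is at most $1-\theta\eps$. We may thus take $\theta\le1/\eps$. As $\mc X$ is separable, any sequence of $(1/\eps)$-Lipschitz maps into $[0,1]$ has a pointwise convergent subsequence. The maximum is attained by bounded convergence.

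Write $\phi_{\eta,y}(t)=y_1\min\{t,\eta\}+y_0\min\{1-t,\eta\}$ for $t\in[0,1]$. This function is concave and $1$-Lipschitz in $t$, $\eta$-Lipschitz in each $y_k$, and nondecreasing in $\eta$. If $\rho$ is $\theta$-Lipschitz, then $(x,y)\mapsto\phi_{\theta,y}(\rho(x))$ is $\theta$-Lipschitz and at most $y_1\rho(x)+y_0(1-\rho(x))$. Hence $\RW_\eps(\pi^*;P)\ge L_\eps$.

For the second inequality, fix any policy $\pi$ and any $\eta\ge0$. Set $\theta=\kappa\eta$ and
\[
 \rho(x)=\inf_{x'}\{\pi(x')+\theta d(x,x')\}.
\]
Then $\rho$ is $\theta$-Lipschitz and $0\le\rho\le\pi$. Nature may leave each $y_k$ unchanged or lower it to $0$. So the inner infimum in \eqref{eq:dual} at $(x,y)$ is at most
\[
 A=\inf_{x'}\{\phi_{\eta,y}(\pi(x'))+\eta d(x,x')\}.
\]
We claim that $A\le\phi_{\eta,y}(\rho(x))$. If $\phi_{\eta,y}(\pi(x))\le\phi_{\eta,y}(\rho(x))$, take $x'=x$. Otherwise $\rho(x)<\pi(x)$, and by concavity the right derivative $\sigma$ of $\phi_{\eta,y}$ at $\rho(x)$ is positive. Since $\sigma\in\{0,y_1,-y_0,y_1-y_0\}$ and $0\in\mc Y$, we have $\sigma\ge1/\kappa$, so $\eta\le\sigma\theta$. By concavity again,
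\[
 A\le\phi_{\eta,y}(\rho(x))+\sigma\inf_{x'}\{\pi(x')-\rho(x)+\theta d(x,x')\}=\phi_{\eta,y}(\rho(x)).
\]
This proves the claim. The dual objective for $\pi$ at radius $\kappa\eps$ and multiplier $\eta$ is therefore at most $\E_P[\phi_{\theta,Y}(\rho(X))]-\theta\eps\le L_\eps$. Take the supremum over $\eta$ and $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $y<y'$ in $\mc Y$ with $\gamma=y'-y<1/\lambda$, and choose $\xi\in(\gamma/6,1/(6\lambda))$. Let $X$ be uniform on two points $x_+,x_-$ at distance $r=\eps/\xi$. With probability $1/3$, let $(Y_0,Y_1)$ equal $(y,y')$ at $x_+$ and $(y',y)$ at $x_-$. Otherwise let $Y_0$ be a fair coin, with $Y_1=Y_0$ under $P$ and $Y_1=1-Y_0$ under $P'$. The two populations are observationally equivalent. In both, a policy with $t=\pi(x_+)-\pi(x_-)$ has welfare $W_0+\gamma t/6$, where $W_0$ is a constant.

Under $P$, we have $|\Delta|\le\gamma$. Consider the policy $\pi^\circ(x)=(1-d(x,x_+)/r)_+$ and the multiplier $\eta=\gamma/r$, which is at least $1$ for small $\eps$. The inner infimum in \eqref{eq:dual} is attained at $z'=Z$. Hence $\RW_{\lambda\eps}(\pi^\circ;P)\ge W_0+a'$, where $a'=\gamma(1/6-\lambda\xi)>0$. The shortfall of $\RW_\eps(\pi;P)$ from this value is at least $a'-\gamma t/6$.

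Under $P'$, a mass $1/6\ge\xi$ has $X=x_+$ and $\Delta=1$. Moving a mass $\xi$ of these individuals to $x_-$ costs $\eps$. Hence $\RW_\eps(\pi;P')\le W_0-at$, where $a=\xi-\gamma/6>0$. Treating everyone has robust welfare at least $W_0-\lambda\eps$ at radius $\lambda\eps$. The shortfall under $P'$ is therefore at least $at-\lambda\eps$.

For any rule, $\E[t]$ is the same in both populations. Average the two expected shortfalls with weights $a/\xi$ and $\gamma/(6\xi)$. The result is at least $(aa'-\gamma\lambda\eps/6)/\xi$, which exceeds $aa'/(2\xi)$ for small $\eps$. Finally, $\pi^\circ$ is deterministic when $\mc X=\{x_+,x_-\}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

We may assume that $\mc T$ is countable, which makes all constructions below measurable. Indeed, each $h_k(\cdot;\tau)$ is $1$-Lipschitz or identically infinite, so it is determined by its values on a countable dense set. Hence $\mc T$ has a countable subclass whose distance functions are dense under pointwise convergence. By \eqref{eq:det} and bounded convergence, this subclass has the same supremum of robust welfare for every $P$ and every radius.

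We first give two preliminary results. The first holds for any $K$. Fix $\theta>0$ and an integer $J\ge1$, and recall that $u_k=\min\{1,\theta h_k\}$. Say that a vector $U=(U_0,\ldots,U_{K-1})$ of functions $\mc X\to[0,1]$ \emph{covers} $\tau$ at $x$ if
\[
 U_{\tau(x)}(x)=0\quad\text{and}\quad U_k(x)\ge u_k(x;\tau)-1/J\ \text{ for all }k .
\]
Let $\err_\tau(U)$ be the $P$-probability of the set of $x$ at which this fails.

\begin{lemma}\label{lem:cover}
Let $M\ge1$ be an integer with $\log_{3/2}\Pi(n)\le M\le n/2$, and let $R=(enK^2(J+1)/M)^M$. From $X_1,\ldots,X_n$ one can construct a set $\mc U_\theta$ of at most $nR$ vectors of $\theta$-Lipschitz functions such that, for every $\tau\in\mc T$,
\[
 \E\Big[\min_{U\in\mc U_\theta}\err_\tau(U)\Big]\le\frac{2\log R}{n}.
\]
\end{lemma}

\begin{proof}
A \emph{record} consists of a set $I\subset\{1,\ldots,n\}$ and, for each $i\in I$, two treatments $a_i,k_i$ and a level $l_i\in\{0,1/J,\ldots,1\}$. There are at most $R$ records with $|I|\le M$. Given a record, let
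\[
 V_t=\{\tau'\in\mc T:\ \tau'(X_i)=a_i\text{ and }u_{k_i}(X_i;\tau')\ge l_i\text{ for all }i\in I,\ i<t\}.
\]
For $t\le n$, partition $V_t$ into $N_t$ cells according to the assignments at $X_{t+1},\ldots,X_n$. Let $U^t_k(x)$ be the $\lceil N_t/2\rceil$th largest of the $N_t$ numbers $\sup_{\tau'\in\text{cell}}u_k(x;\tau')$. Set $U^t=0$ if $V_t$ is empty. Suprema and order statistics preserve Lipschitz constants. Let $\mc U_\theta$ consist of all $U^t$ arising from records with $|I|\le M$.

Fix $\tau$. We build a record for it, proceeding through $t=1,\ldots,n$. This is possible because $U^t$ depends only on entries with $i<t$. If $U^t$ covers $\tau$ at $X_t$, leave $t$ out of $I$. Otherwise put $t$ in $I$, set $a_t=\tau(X_t)$, and distinguish two cases.

\emph{Case 1: $U^t_k(X_t)<u_k(X_t;\tau)-1/J$ for some $k$.} Set $k_t=k$, and let $l_t$ be $u_k(X_t;\tau)$ rounded down to a multiple of $1/J$. Then $U_k^t(X_t)<l_t$.

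\emph{Case 2: otherwise.} Then $U^t_{a_t}(X_t)>0$. Set $k_t=a_t$ and $l_t=0$.

By construction, $\tau\in V_t$ for all $t$. Let $\Phi_t$ be the number of distinct assignments that $V_t$ induces on $X_t,\ldots,X_n$, with $\Phi_{n+1}=1$. Then $\Phi_{t+1}$ is the number of cells of $V_t$ that meet $V_{t+1}$, so $\Phi_{t+1}\le N_t\le\Phi_t$.

In Case 1, fewer than $\lceil N_t/2\rceil$ cells have supremum at least $l_t$. Hence $\Phi_{t+1}\le\Phi_t/2$. In Case 2, at least $N_t/2$ cells contain a policy $\tau'$ with $u_{a_t}(X_t;\tau')>0$, and so with $\tau'(X_t)\ne a_t$. All members of $V_{t+1}$ assign $a_t$ to $X_t$. Hence $\Phi_t\ge N_t/2+\Phi_{t+1}\ge\frac32\Phi_{t+1}$. It follows that $(3/2)^{|I|}\le\Phi_1\le\Pi(n)$, so $|I|\le M$.

The record just built depends on the whole sample, so we sum over records. For a \emph{fixed} record, let
\[
 G=\prod_{t\notin I}\I[U^t\text{ covers }\tau\text{ at }X_t]\,\exp(\err_\tau(U^t)).
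\]
For $t\notin I$, the vector $U^t$ depends only on $(X_i)_{i\in I}$ and $X_{t+1},\ldots,X_n$. Integrate out the variables $X_t$, $t\notin I$, in increasing order of $t$. At its turn, $X_t$ appears only in its own indicator, and its factor integrates to $(1-s)e^s\le1$ with $s=\err_\tau(U^t)$. Thus $\E[G]\le1$.

For the record built for $\tau$, all the indicators equal one and there are at least $n/2$ factors. Summing over records with $|I|\le M$ gives
\[
 \E\Big[\exp\Big(\frac n2\min_{U\in\mc U_\theta}\err_\tau(U)\Big)\Big]\le R .
\]
The result follows from Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $K=2$ and $w\in(0,1]$. For policies $f$ and $\tau$, let $\nu=(u_0-f)_+$ on $\{\tau=1\}$ and $\nu=(u_1-(1-f))_+$ on $\{\tau=0\}$. Then
\[
 \W(f;P)\ge\E_P\big[\min_k\{Y_k+w\theta h_k(X;\tau)\}\big]-\omega_P(w)-\E_P[\nu(X)].
\]
\end{lemma}

\begin{proof}
Condition on $X=x$ with $\tau(x)=1$. The case $\tau(x)=0$ follows by exchanging the treatments, which leaves $\tilde\Delta$ unchanged. Let $t=w\theta h_0(x;\tau)$ and $a=\E[\tilde\Delta\,\I[\tilde\Delta<w]\mid x]$. After subtracting $\mu_0(x)$, we must show that
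\[
 \E[\min\{\Delta,t\}\mid x]\le\delta f+a_++\nu .
\]
If $\delta\le0$, the left-hand side is at most $\delta\le\delta f$. Suppose that $\delta>0$. If $t\ge w$, the left-hand side is at most $\delta=\delta u_0$. If $t<w$, then $u_0=t/w$ and
\[
 \E[\min\{\Delta,t\}\mid x]\le a+t\Pr(\Delta\ge w\mid x)\le a+\frac tw(\delta-a)\le\delta u_0+a_+ .
\]
In both cases, $\delta u_0\le\delta f+\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
At the cost of changing $C$, suppose that the sample has size $3n$, and split it into parts $S_1,S_2,S_3$ of size $n$. Robust welfare lies in $[0,1]$, so we may assume that $n/v$ exceeds a large universal constant. We may also assume that $\eps\le1$, since otherwise the benchmark is zero by \eqref{eq:det}. Set
\begin{gather*}
 \ell=\log(en/v),\qquad \Lambda=v\ell^2,\qquad m=\lceil\ell^2\rceil,\qquad J=\lceil\sqrt{n/v}\,\rceil,\\
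 \Theta=\{j/(J\eps):j=1,\ldots,J\}\cap[1,\infty).
\end{gather*}

\emph{Step 1: the estimator.}
Sauer's lemma gives $\Pi(n)\le e^{v\ell}$. Apply Lemma~\ref{lem:cover} to $S_1$ for each $\theta\in\Theta$, with $M=\lceil3v\ell\rceil$. Since $\log n\le v\ell$, both $\log R$ and $\log\sum_\theta|\mc U_\theta|$ are at most $C\Lambda$.

For $U\in\mc U_\theta$, define the operator
\[
 c_Ug=\max\{U_0,\min\{g,1-U_1\}\}.
\]
Let $\mc G_{\theta,j}$ be the finite set of functions obtained from the constant $1/2$ by applying at most $j$ operators $c_U$, with $U\in\bigcup_{\theta'\le\theta}\mc U_{\theta'}$. These functions are $\theta$-Lipschitz policies. The sets increase in both $\theta$ and $j$, and $\mc G=\bigcup_\theta\mc G_{\theta,m}$ satisfies $\log|\mc G|\le Cm\Lambda$.

Let $\|\cdot\|_{S_i}$ be the empirical $L^2$ norm on $S_i$. For $\tau\in\mc T$, let $g_{\tau,\theta,j}=\sum_g\alpha_gg$ minimize $\|\cdot-\tau\|_{S_2}^2$ over the convex hull of $\mc G_{\theta,j}$, and call the minimum $d_{\tau,\theta,j}\in[0,1]$. Choose the optimal weights $\alpha$ of least Euclidean norm, so that they depend on $\tau$ only through its values on $S_2$. For $U\in\mc U_\theta$, the function $g^U_{\tau,\theta,j}=\sum_g\alpha_g\,c_Ug$ lies in the convex hull of $\mc G_{\theta,j+1}$. Define
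\[
 \bar g_{\tau,\theta}=\frac1m\sum_{j=0}^{m-1}g_{\tau,\theta,j},\qquad
 f_{\tau,\theta,U}=\frac1m\sum_{j=0}^{m-1}g^U_{\tau,\theta,j}.
\]
The \emph{candidates} are the pair $(1/2,1)$ and all pairs $(f_{\tau,\theta,U},\theta)$ satisfying
\begin{equation}\label{eq:filter}
 \|f_{\tau,\theta,U}-\bar g_{\tau,\theta}\|_{S_2}^2\le3/m .
\end{equation}
The set $\mc F$ of candidate policies has $\log|\mc F|\le C\Lambda$. Let $(\hat\pi,\hat\theta)$ maximize $n^{-1}\sum_{i\in S_3}\Gamma_if(X_i)-\theta\eps$ over the candidates $(f,\theta)$.

\emph{Step 2: a good candidate exists with high probability.}
Fix $\tau\in\mc T$ and $\theta\in\Theta$. Let $U\in\mc U_\theta$ minimize $\err_\tau$, so that $U$ depends only on $S_1$ and $\E[\err_\tau(U)]\le C\Lambda/n$. Write $f=f_{\tau,\theta,U}$.

Suppose that $U$ covers $\tau$ at $x$. If $\tau(x)=1$, then $U_1(x)=0$ and $c_Ug(x)=\max\{U_0(x),g(x)\}$. If $\tau(x)=0$, then $U_0(x)=0$ and $c_Ug(x)=\min\{g(x),1-U_1(x)\}$. This has two consequences.

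First, $f$ violates \eqref{eq:sandwich} at $x$ by at most $1/J$. By Lemma~\ref{lem:sandwich},
\begin{equation}\label{eq:good}
 \W(f;P)\ge\E_P\big[\min_k\{Y_k+w\theta h_k(X;\tau)\}\big]-\omega_P(w)-1/J-\err_\tau(U).
\end{equation}

Second, abbreviate $g_j=g_{\tau,\theta,j}$ and $g_j^U=g^U_{\tau,\theta,j}$. Then $g_j^U(x)$ lies between $g_j(x)$ and $\tau(x)$, so at $x$
\[
 (g_j^U-g_j)^2\le(g_j-\tau)^2-(g_j^U-\tau)^2 .
\]
At any other point, this inequality holds after adding $2$ to the right-hand side. Let $\hat q$ be the fraction of $S_2$ at which $U$ does not cover $\tau$. Then
\[
 \|g_j^U-g_j\|_{S_2}^2\le d_{\tau,\theta,j}-d_{\tau,\theta,j+1}+2\hat q .
\]
Averaging over $j$ and telescoping gives $\|f-\bar g_{\tau,\theta}\|_{S_2}^2\le1/m+2\hat q$. By Markov's inequality, $(f,\theta)$ is a candidate except with probability at most $m\E[\hat q]\le Cm\Lambda/n\le C\sqrt{v/n}$.

\emph{Step 3: the candidates have the complexity of $\mc T$.}
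Projection onto a convex set is nonexpansive, so
\[
 \|\bar g_{\tau,\theta}-\bar g_{\tau',\theta}\|_{S_2}\le\|\tau-\tau'\|_{S_2}.
\]
Let $\bar d_\tau(\theta)=m^{-1}\sum_{j<m}d_{\tau,\theta,j}\in[0,1]$. For $\theta<\theta'$ the convex hulls are nested. The Pythagorean inequality for projections then gives
\[
 \|\bar g_{\tau,\theta}-\bar g_{\tau,\theta'}\|_{S_2}^2\le\bar d_\tau(\theta)-\bar d_\tau(\theta').
\]
For $s\in(0,1]$, the class $\mc T$ has an $s$-net of size at most $(C/s)^{Cv}$ in any $L^2$ norm (van der Vaart and Wellner, 1996, Theorem 2.6.4). For each $\tau$ in the net, divide the range of $\bar d_\tau$ into at most $1+s^{-2}$ intervals of length $s^2$. The last two displays show that $\{\bar g_{\tau,\theta}\}$ has a $2s$-net of size at most $(C/s)^{Cv}$. By \eqref{eq:filter}, $\mc F$ is therefore covered by $(C/s)^{Cv}$ sets of $S_2$-diameter at most $4s+2\sqrt{3/m}$.

To pass to $S_3$, let $\zeta$ be the largest absolute difference between the $S_2$ and $S_3$ averages of $gg'$, over $g,g'\in\mc G$. As $\mc G$ depends only on $S_1$, Hoeffding's inequality gives $\E[\zeta]\le C\sqrt{m\Lambda/n}$. By bilinearity, for $f,f'$ in the convex hull of $\mc G$,
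\[
 \|f-f'\|_{S_3}^2\le\|f-f'\|_{S_2}^2+4\zeta .
\]
Put $s_0=C(m^{-1/2}+\zeta^{1/2})$. The logarithm of the $s$-covering number of $\mc F$ in $\|\cdot\|_{S_3}$ is thus at most $Cv\log(C/s)$ for $s_0\le s\le1$. It is at most $C\Lambda$ for all $s$.

Conditional on $S_1$ and $S_2$, the set $\mc F$ is fixed. Let
\[
 \Xi=\max_{f\in\mc F}\Big|\frac1n\sum_{i\in S_3}\Gamma_if(X_i)-\E_P[\Gamma f(X)]\Big| .
\]
Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) give
\[
 \E[\Xi]\le\frac{CB}{\sqrt n}\big(\sqrt v+\sqrt\Lambda\,\E[s_0]\big)
 \le CB\sqrt{\frac vn}\,\big(1+\ell^2(v/n)^{1/4}\big)\le CB\sqrt{\frac vn}.
\]

\emph{Step 4: conclusion.}
Fix $w$, $\tau\in\mc T$ and $\eta\ge1$, and let
\[
 A=\E_P\big[\min_k\{Y_k+\eta h_k(X;\tau)\}\big]-\eta\eps/w .
\]
By \eqref{eq:det}, it suffices to compare with $A$ when $A>0$. In that case $1\le\eta/w\le1/\eps$. Let $\theta$ be the smallest element of $\Theta$ with $\theta\ge\eta/w$. Then $w\theta\ge\eta$ and $\theta\eps\le\eta\eps/w+1/J$.

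Take $U$ and $f$ from Step 2. If $(f,\theta)$ is a candidate, then \eqref{eq:lip}, the definition of $\hat\pi$, and \eqref{eq:good} give
\begin{align*}
 \RW_\eps(\hat\pi;P)&\ge\W(\hat\pi;P)-\hat\theta\eps\ \ge\ \W(f;P)-\theta\eps-b-2\Xi\\
 &\ge A-\omega_P(w)-b-2/J-\err_\tau(U)-2\Xi .
\end{align*}
Here the second inequality uses $|\hat\pi-f|\le1$ to bound the bias by $b$. If $(f,\theta)$ is not a candidate, then $\RW_\eps(\hat\pi;P)\ge0\ge A-1$. Take expectations, apply Steps 2 and 3, and take the supremum over $\tau$ and $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:detfail}]
Apply \eqref{eq:det} to the threshold $0$ with $\eta=1/r$ under $P$, and to the threshold $r/2$ with $\eta=2/r$ under $P'$. The benchmarks are at least $3/4-1/16$ and $3/4-1/8$, respectively.

Let $\tau$ be any deterministic policy. Unless $\tau(r)=1$ and $\tau(-r)=0$, its welfare is at most $1/2$, so it falls short by at least $1/8$ in both populations. Otherwise its welfare is $3/4$, and some $z\in[-r,r]$ lies in the closure of both decision regions. Let $a=|z|/r$.

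In either population, nature can take individuals from the nearer of $\pm r$ and move them into the opposite region, arbitrarily close to $z$. This lowers welfare by $\min\{1/4,1/(16(1-a))\}$ in the limit. Under $P'$, a mass $1/4$ at $X=0$ strictly benefits from its current assignment. Moving these individuals instead lowers welfare by $\min\{1/4,1/(16a)\}$.

The loss is thus always at least $1/16$ under $P$ and at least $1/8$ under $P'$, so both shortfalls are nonnegative. If $a\ge1/4$, the shortfall under $P$ is at least $1/12-1/16=1/48$. If $a<1/4$, the shortfall under $P'$ is at least $1/8$. The two shortfalls always sum to at least $1/48$, and the rule has the same distribution in both populations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $\mc X=\{0,\ldots,v\}$, $\mc T=\{\tau:\tau(0)=1\}$ and $a=\sqrt{v/n}/4$. With probability $1/2$, let $X=0$ and $(Y_0,Y_1)=(0,1)$. Each $j\ge1$ has probability $1/(2v)$. At $j$, the potential outcomes are independent Bernoulli variables with means $1/2$ and $1/2+\sigma_ja$, where $\sigma\in\{-1,1\}^v$. Let $\tau_\sigma$ be the welfare-maximizing policy.

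Distinct points are at distance at least one, so \eqref{eq:det} with $\eta=1$ gives $\RW_\eps(\tau_\sigma;P)\ge\W(\tau_\sigma;P)-\eps$. Nature can lower $Y_1$ for a mass $\eps$ at $X=0$, so $\RW_\eps(\pi;P)\le\W(\pi;P)-\eps\pi(0)$. The regret of $\pi$ is therefore at least
\[
 \Big(\frac12-\eps\Big)(1-\pi(0))+\frac a{2v}\sum_{j=1}^v|\pi(j)-\tau_\sigma(j)| ,
\]
and the first term is nonnegative.

Flipping one $\sigma_j$ changes the law of the data by Kullback--Leibler divergence at most $\frac n{4v}\cdot\frac{4a^2}{1/4-a^2}\le\frac13$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\E|\hat\pi(j)-\tau_\sigma(j)|$ is at least $1/4$ on average over $\sigma$, and average regret is at least $a/8$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:K}}

\begin{proof}[Proof of Proposition~\ref{prop:K}, part 1]
For $u\in[0,1]^K$, define a lottery $\rho(u)$ as follows. Draw $s$ uniformly from $[0,1)$. Then draw a treatment uniformly from $\{k:u_k\le s\}$, or from all treatments if this set is empty.

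We first bound the Lipschitz constant of $\rho$. Suppose that $\|u-u'\|_\infty\le t$, and let $N(s)=|\{k:u_k\le s\}|$. Given $s$, the sets for $u$ and $u'$ both contain $\{k:u_k\le s-t\}$, and both are contained in $\{k:u_k\le s+t\}$. If $N(s+t)=0$, the two draws have the same law. Otherwise their total variation distance is at most
\[
 1-\frac{N(s-t)}{N(s+t)}\le H_{N(s+t)}-H_{N(s-t)},
\]
where $H_0=0$. Integrating over $s$ gives $\TV(\rho(u),\rho(u'))\le2H_Kt$.

Let $\eps'=2H_K\eps$ and $w=1/\kappa$. As before, we may assume that $\eps'\le1$ and that the sample has size $2n$. Let $J=n$, $\Theta=\{j/(n\eps'):1\le j\le n\}\cap[1,\infty)$ and $M=\lceil\log_{3/2}(2\Pi(n))\rceil$. The bound is trivial if $M>n/2$. Otherwise, apply Lemma~\ref{lem:cover} to the first half of the sample for each $\theta\in\Theta$. For $U\in\mc U_\theta$, the policy $\pi_U(x)=\rho(U(x))$ satisfies $\RW_\eps(\pi_U;P)\ge\W(\pi_U;P)-\theta\eps'$ by \eqref{eq:lip}.

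Suppose that $U$ covers $\tau$ at $x$. Fix $y\in\mc Y^K$ and let $A=\min_k\{y_k+w\theta h_k(x;\tau)\}\le1$. We claim that the expected outcome under $\pi_U(x)$ is at least $A-1/n$. This is clear if $A=0$. Otherwise, let $y_*<A\le y^*$ be consecutive elements of $\mc Y$.

Since $U_{\tau(x)}(x)=0$, the treatment $k$ drawn by the lottery has $U_k(x)\le s$. Whenever $s'=s+1/n<1$, it follows that $\theta h_k(x;\tau)\le s'$, and so $y_k\ge A-ws'>y_*-w$. Gaps in $\mc Y$ are at least $w$, so $y_k\ge y_*$. If also $s'<(A-y_*)/w$, then $y_k>y_*$, so $y_k\ge y^*$. The expected outcome is therefore at least
\[
 y_*+(y^*-y_*)\min\{1,(A-y_*)/w\}-1/n\ge A-1/n ,
\]
as claimed. Consequently,
\[
 \W(\pi_U;P)\ge\E_P\big[\min_k\{Y_k+w\theta h_k(X;\tau)\}\big]-1/n-\err_\tau(U).
\]

On the second half of the sample, choose $(U,\theta)$ to maximize the average of $Y_D\,(\pi_U)_D(X)/p_D(X)$ minus $\theta\eps'$. The averaged terms are unbiased for $\W(\pi_U;P)$ and lie in $[0,1/p]$. There are at most $n^2R$ candidates, and $\log(n^2R)\le CM\log(nK)$. By Hoeffding's inequality, the expected maximal estimation error is at most $Cp^{-1}\sqrt{M\log(nK)/n}$. Finally, given $\tau$ and $\eta$ with a positive value in \eqref{eq:det} at radius $\kappa\eps'$, round $\kappa\eta$ up to $\theta\in\Theta$. Conclude as in Step 4 above, using Lemma~\ref{lem:cover} to bound $\err_\tau(U)$.
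\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}, part 2]
If $\lambda<\kappa$, use the two-point populations of Proposition~\ref{prop:sharp}, and let all further treatments have the same outcomes as treatment $0$. Otherwise $\log K>640$. Then $m=\lfloor\log_2K\rfloor\ge\log K>640$, and $\gamma=1/\kappa$ satisfies $\lambda\gamma\le m/640$. Choose $y,y'\in\mc Y$ with $y'-y=\gamma$, and set $q=1/100$, $\xi=40q\gamma$ and $r=\eps/\xi$.

Let $X$ be uniform on $\mc X=\{0,1\}^m$, and let $d$ be $r$ times the Hamming distance. Identify $2^m$ of the treatments with the points of $\mc X$. Call a treatment \emph{suitable} for $x$ if it is a point within Hamming distance $m/4$ of $x$. With probability $q$, suitable treatments yield $y'$ and all others yield $y$. With probability $1-q$, each $Y_k$ is a fair coin given $X$. Our populations differ only in how these coins are coupled. Let $\mc T$ consist of the identity map and one constant policy.

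Fix a rule, and let $\bar\pi=\E[\hat\pi]$, which is the same in all these populations. Robust welfare is an infimum of linear functions of the policy, so $\E[\RW_\eps(\hat\pi;P)]\le\RW_\eps(\bar\pi;P)$. Draw $A\sim\bar\pi(X)$, and let $\varphi$ be the probability that $A$ is suitable for $X$. Then $\W(\bar\pi;P)=W_0+q\gamma\varphi$, where $W_0=qy+(1-q)/2$.

\emph{Case 1: $\varphi<1/2$.} Let all the coins be equal. Apply \eqref{eq:det} to the identity map with $\eta=4\gamma/(mr)$, which is at least $1$ for small $\eps$. Unsuitable treatments have $\eta h_k\ge\gamma$. The benchmark is therefore at least
\[
 W_0+q\gamma-4\lambda\gamma\xi/m\ge W_0+\tfrac34q\gamma ,
\]
and $\bar\pi$ falls short by at least $q\gamma/4$.

\emph{Case 2: $\varphi\ge1/2$.} Let $x^j$ be $x$ with coordinate $j$ flipped, and let
\[
 T=\frac1m\sum_{j=1}^m\E[\TV(\bar\pi(X),\bar\pi(X^j))] .
\]
We bound $T$ using mutual information $I$. Under the product of the laws of $X$ and $A$, the probability that $A$ is suitable for $X$ is at most $e^{-m/8}$, by Hoeffding's inequality. The data processing inequality gives $I(X;A)\ge\varphi m/8-\log2$.

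On the other hand, the coordinates of $X$ are independent, so $I(X;A)\le\sum_jI(X_j;A\mid X_{-j})$. The information about a fair bit is at most $\log2$ times the total variation distance between the two conditional laws. Hence $I(X;A)\le mT\log2$, and
\[
 T\ge\frac1{16\log2}-\frac1m>\frac1{20}.
\]

Now couple the coins as follows. Draw $j$ uniformly, and let $S=\{k:\bar\pi_k(X)>\bar\pi_k(X^j)\}$. With probability $1/2$ set $Y_k=\I[k\in S]$ for all $k$, and otherwise set $Y_k=\I[k\notin S]$ for all $k$. Each coin is fair given $X$. Individuals of the first kind have mass $(1-q)/2\ge\xi$.

Nature selects a mass $\xi$ of them at random and moves each from $X$ to $X^j$. This costs $\eps$ and lowers welfare by $\xi T\ge2q\gamma$. Hence $\RW_\eps(\bar\pi;P)\le W_0-q\gamma$. The constant policy has robust welfare at least $W_0-\lambda\eps$ at radius $\lambda\eps$. For small $\eps$, the shortfall is again at least $q\gamma/4$.
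\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Adjaho, C. and T. Christensen (2022). Externally valid policy choice. arXiv:2205.05561. Numbering refers to the version of November 2026.

Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89(1), 133--161.

Ben-David, S., E. Kushilevitz, and Y. Mansour (1997). Online learning versus offline learning. \emph{Machine Learning} 29, 45--63.

Calinescu, G., H. Karloff, and Y. Rabani (2005). Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing} 34(2), 358--372.

Dwork, C., M. Hardt, T. Pitassi, O. Reingold, and R. Zemel (2012). Fairness through awareness. In \emph{Innovations in Theoretical Computer Science}, 214--226.

Fan, Y., H. Park, and G. Xu (2023). Quantifying distributional model risk in marginal problems via optimal transport. arXiv:2307.00779.

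Gao, R. and A. Kleywegt (2023). Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research} 48(2), 603--655.

Hanneke, S. and A. Shaeiri (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

Kido, D. (2022). Distributionally robust policy learning with Wasserstein distance. arXiv:2205.04637.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86(2), 591--616.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2, 285--318.

Littlestone, N. and M. Warmuth (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Luong, K., T. Nguyen, H. Ta, T. Q. Dam, and H. T. Tran (2026). Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654.

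Mandal, D. (2026). Distributionally-robust policy learning with observational data. arXiv:2610.25591.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72(4), 1221--1246.

Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. \emph{Journal of Econometrics} 139(1), 105--115.

Mo, W., Z. Qi, and Y. Liu (2021). Learning optimal distributionally robust individualized treatment rules. \emph{Journal of the American Statistical Association} 116(534), 659--674.

Mohajerin Esfahani, P. and D. Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Mathematical Programming} 171, 115--166.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Montasser, O., S. Hanneke, and N. Srebro (2019). VC classes are adversarially robustly learnable, but only improperly. In \emph{Conference on Learning Theory}.

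Si, N., F. Zhang, Z. Zhou, and J. Blanchet (2020). Distributionally robust policy evaluation and learning in offline contextual bandits. In \emph{International Conference on Machine Learning}, 8884--8894.

Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. \emph{Journal of Econometrics} 166(1), 138--156.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
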